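\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\ex}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\title{Recovering Every Graph Signal from $O(\sqrt n)$ Levels of Its Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a graph spectral series is an infinite sequence, of which only a truncation can be computed. Ji et al.\ showed that the whole sequence determines a unit-norm graph signal up to two choices, and the graph Fourier transform (GFT) up to finitely many. We study what a truncation determines, for the uniform partition and linear interpolation. On a graph with $n$ nodes, we prove that $O(\sqrt n)$ levels determine every real signal, with the same ambiguity as the full signature. There is no exceptional set of signals. To our knowledge, the best earlier bound valid for all signals was $n-1$. The new bound has the same order as the best published bound for binary sequences, which is a special case. We also show that two levels determine the GFT up to exactly one reflection.
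\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, graph spectral series, truncated signature, sequence reconstruction
\end{IEEEkeywords}

\section{Introduction}

Graph signal processing (GSP) describes a signal by its coefficients in the eigenbasis of a graph operator \cite{Shu}. When the energy is spread over all frequencies, discarding coefficients loses much of the signal. For such signals, Ji et al.\ \cite{Ji} proposed to interpolate the ordered coefficients into a path, the \emph{graph spectral series}, and to use the signature of this path as a feature. Their recoverability theorem \cite[Theorem~1]{Ji} has two parts. A unit-norm signal shares its signature with at most one other, and the signature of $n$ independent probe signals leaves finitely many possible GFTs.

Both statements concern the infinite signature, while every application stops at some level $\eta$. It is therefore natural to ask how large $\eta$ must be before \emph{no} two signals are confused.

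The known answers are linear in $n$. Levin, Lyons and Ni \cite[Lemma~4.9]{LLN} recover a time series with known time stamps by solving a Vandermonde system. They use a staircase path, and for linear interpolation their argument gives $\eta=n-1$. Related linear formulas appear in \cite{BHS}. Lyons and Xu \cite{LX} recover an axis path with $m$ pieces from $m+1$ levels. The algebraic study of piecewise linear paths \cite{AFS,PSS,LP} addresses generic paths, paths with no more steps than dimensions, or the relations satisfied by all paths with a given number of steps. We know of no bound $o(n)$ that holds for all real sequences.

More is known for sequences with two possible increments. That case is the \emph{$k$-deck problem} of recovering a binary word from its subsequence counts. Krasikov and Roditty \cite{KR} proved the upper bound $O(\sqrt n)$, whose constant was improved in \cite{FK}. Dud\'ik and Schulman \cite{DS} proved the lower bound $\exp(\Omega(\sqrt{\log n}))$. These are the best published orders of growth (see \cite{Ang}). The upper bound uses only counts that are linear in the word, and relies on the letters being bounded integers. For real sequences, the linear coordinates cannot do better than $n-1$.

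In this paper, we use the nonlinear coordinates to obtain the square-root bound for all real sequences. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:con} develops the framework behind them, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

The \emph{main contributions} are the following:
\begin{itemize}
\item We prove that the signature truncated at level $O(\sqrt n)$ determines every graph signal, up to a constant added to its spectrum.
\item We prove that level two determines the GFT up to one explicit reflection, and that level one does not.
\item We record two limits on further progress: polylogarithmic levels do not suffice, and no Lipschitz inverse exists below level $n-1$.
\end{itemize}

\paragraph*{Scope of the work} We treat the uniform partition with linear interpolation, which is the configuration used in the experiments of \cite{Ji}. The theorem of \cite{Ji} allows other configurations, for which we make no claim. Our results concern exact uniqueness. We do not optimize the constant in $O(\sqrt n)$, and we give no reconstruction algorithm.

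\section{Preliminaries}\label{sec:pre}

\subsection{Graph spectral series and its signature}

Let $G$ have $n\ge2$ nodes, and let the columns of the orthogonal matrix $\bU$ be an ordered eigenbasis of its shift operator. The GFT of $\bx\in\R^n$ is $\widehat\bx=\bU^\top\bx$. Its \emph{graph spectral series} is the function on $[0,1]$ that equals $\widehat\bx(i)$ at $(i-1)/(n-1)$ and is affine between these points.

Let $\bX=(\bx_1,\dots,\bx_d)$ have series $f_1,\dots,f_d$, and put $f_{d+1}(u)=u$. For multi-indices $J$ with entries in $\{1,\dots,d+1\}$, define
\[
S^{\emptyset}(u)=1,\qquad S^{Jj}(u)=\int_0^uS^J\,df_j .
\]
The truncated signature $\bs_{\bX,\eta}$ consists of the numbers $s^J=S^J(1)$ with $|J|\le\eta$. For a single signal we write $\bs_{\bx,\eta}$. We use two standard facts \cite{CK}. \emph{Chen's identity} says that the signature of a concatenation is the product of the signatures in the tensor algebra. The \emph{shuffle identity} says that $S^JS^{J'}$ is the sum of $S^{J''}$ over all interleavings $J''$ of $J$ and $J'$.

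\subsection{Signature functionals}

Consider one series $f$, so that index $1$ refers to $f$ and index $2$ to time. A \emph{functional} is a complex linear combination $\Phi$ of multi-indices. On each series, it defines the corresponding combination $\Phi(u)$ of the functions $S^J(u)$.

Let $\cF_k$ be the span of the multi-indices of length at most $k$. Let $\cB_k\subseteq\cF_k$ be the span of $\emptyset$ and those ending in $2$. The shuffle identity gives $\cB_k\cB_l\subseteq\cB_{k+l}$. Integration in time, denoted $\cI$, maps $\cF_k$ into $\cB_{k+1}$. The derivative $\Phi'$ of $\Phi\in\cB_k$ lies in $\cF_{k-1}$.

\section{Recovery from truncated signatures}\label{sec:main}

Write $\one=(1,\dots,1)^\top$, and let $\bH=\mathbf I-\frac2n\one\one^\top$ be the reflection along $\one$.

\begin{Theorem}[Signal and GFT recoverability]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $n\ge2$.

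(a) Let $\eta\ge C\sqrt n$. For any $\bx,\bx'\in\R^n$,
\[
\bs_{\bx,\eta}=\bs_{\bx',\eta}\quad\Longleftrightarrow\quad\widehat{\bx'}-\widehat\bx\in\R\one .
\]
If $\|\bx\|=\|\bx'\|$, this means that $\widehat{\bx'}$ is $\widehat\bx$ or $\bH\widehat\bx$.

(b) Let $\bX$ consist of $n$ linearly independent signals, and let $\eta\ge2$. Exactly two orthogonal matrices, used as GFT bases, yield $\bs_{\bX,\eta}$. They are $\bU$ and $\bU\bH$. For $\eta=1$ and $n\ge3$, infinitely many do.
\end{Theorem}

The \emph{$\eta$-deck} of a binary word records how often each word of length at most $\eta$ occurs in it as a subsequence, not necessarily contiguous.

\begin{Theorem}[Limits of truncation]\label{thm:low}
(a) If two distinct binary words of length $n-1$ have the same $\eta$-deck, then the equivalence in Theorem~\ref{thm:main}(a) fails at level $\eta$. In particular, it fails for $\eta\le\exp(c_0\sqrt{\log n})$ and large $n$, where $c_0>0$ is absolute.

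(b) If $\eta<n-1$, no map that is Lipschitz near $\bs_{\mathbf 0,\eta}$ recovers $\widehat\bx$ modulo $\R\one$ from $\bs_{\bx,\eta}$ for all small $\bx$.
\end{Theorem}

\paragraph*{Intuitions and implications} By Theorem~\ref{thm:main}(a), the levels beyond $C\sqrt n$ distinguish no further signals. This covers sparse, periodic and badly scaled spectra alike. By Theorem~\ref{thm:low}(a), it also implies the $O(\sqrt n)$ bound for decks, and any smaller order here would improve that bound. Theorem~\ref{thm:low}(b) shows that the gain over $n-1$ cannot come from a linear formula.

The signature of several signals contains the signature of each one. Hence $\bX\mapsto\bs_{\bX,\eta}$ is continuous and injective, for $\eta\ge C\sqrt n$, on each compact set $K$ allowed in \cite[Theorem~2(b)]{Ji}. Every continuous function on $K$ is therefore exactly a continuous function of this one truncation.

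In Theorem~\ref{thm:main}(b), the count two replaces the count $2^n$ that follows from the proof in \cite{Ji}. Level three could also be deduced from \cite[Theorem~6.2]{PSS}, and orthogonality saves one more level. The matrices $\bU$ and $\bU\bH$ have different first columns. So the GFT is unique when its first basis vector is known, as for the Laplacian of a connected graph.

\section{The square-root bound: a conceptual foundation}\label{sec:con}

\subsection{The intuitive picture}

Suppose two series have the same truncated signature. Evaluating $\cB_k$ at their corners gives an increasing chain of spaces of dimension at most $2n$. Among $\sqrt n$ consecutive levels, there is one where the chain grows by only $O(\sqrt n)$. We show that the space at such a level is nearly invariant under the shift from one corner to the next.

We then make this invariance exact, by regularizing the space and passing to a vector space over the rational functions. There, the difference between the two series is described by algebraic functions that are periodic, and hence constant. Equality of the signatures forces decay at infinity, so the difference vanishes.

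Several ingredients have precedents. The piecewise linear functionals in Appendix~\ref{app:prop} are of the kind studied as areas in \cite{DLPR}. The regularization is a version for subspaces of the total variation model of Chan and Esedo\=glu \cite{CE}. Its analysis uses submodularity, as in the linear isoperimetric method \cite{BSZ}. The fiber below is the usual cokernel of a matrix pencil, and commutativity is obtained by the argument of Eckmann and Hilton \cite{EH}. We prove all the statements needed.

\subsection{The analytical framework}

\paragraph{The formal setup} Put $N=n-1$ and rescale time so that the knots are $0,1,\dots,N$. This multiplies each signature coordinate by a fixed nonzero number. Fix two series $f,g$ with $f(0)=g(0)=0$, extended as constants outside $[0,N]$. Formulas written for $f$ apply to $g$ in the same way.

The set of \emph{sites} is $\Omega=\{f,g\}\times\{0,\dots,N\}$. Let $\E=\C^\Omega$, with the standard bilinear form $\langle\cdot,\cdot\rangle$. Each vector also acts on $\E$ by pointwise multiplication, and each functional gives a vector by evaluation at the sites. Table~\ref{tab:not} lists the vectors and operators used throughout.

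\begin{table}[!htb]
\centering
\caption{Vectors and operators on the sites.}\label{tab:not}
\begin{tabular}{cl}
\hline
$t$ & The time: $t(f,i)=i$\\
$\varepsilon$ & The sign: $+1$ on $f$ and $-1$ on $g$\\
$c$ & The jump in slope: $c(f,i)=c_i=f'(i+)-f'(i-)$\\
$e$ & The indicator of the \emph{corners}, the sites where $c\ne0$\\
$\sigma$ & The delay: $(\sigma v)(f,i)=v(f,i-1)$, and $0$ for $i=0$\\
$\Sigma$ & The partial sum $(1-\sigma)^{-1}$\\
\hline
\end{tabular}
\end{table}

Define the increasing chains of subspaces
\[
V_k=e\,\cB_k,\qquad W_k=\sum_{j=0}^k\Sigma^j\,c\,V_{k-j}.
\]
They satisfy $V_kV_l\subseteq V_{k+l}$, $tV_k\subseteq V_{k+1}$ and $\Sigma W_k\subseteq W_{k+1}$. For $\Phi\in\cB_k$ and non-integer $u>0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{i<u}c_i\Phi(i)=f'(u)\Phi(u)-\int_0^u\Phi'\,df .
\end{equation}
For $u>N$, the right side is a fixed combination of signature coordinates of length at most $k$. Thus, if the signatures of $f$ and $g$ agree up to level $\eta$, then
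\begin{equation}\label{eq:rel}
\langle\varepsilon c,v\rangle=0\qquad(v\in V_\eta).
\end{equation}

\paragraph{Defects} For subspaces of $\E$, put $\ex(A,B)=\dim(A+B)-\dim B$. This satisfies the triangle inequality. Moreover, $\ex(TA,TB)\le\ex(A,B)$ for any operator $T$, and $\ex(A,B)-\ex(B,A)=\dim A-\dim B$.

The \emph{defect} of $T$ on $A$ is $\ex(TA,A)$, which is the rank of the induced map $A\to\E/A$. It is subadditive under sums and products, it is at most the rank of $T$, and it is the same for $T$ and $T^{-1}$. An upper bound on it passes to limits in $T$. Write $b(A)$ for the defect of $t$. Then
\[
b(A)=\dim A-\dim A^\flat,\qquad A^\flat=\{a\in A:ta\in A\}.
\]
We call $T$ \emph{graded of degree $p$} if $Tt=(t+p)T$. Multiplications have degree $0$, and $\sigma$ has degree $-1$.

\paragraph{Regularization} Fix an integer $\theta\ge1$ and a number $\beta\in[1,2]$. For a subspace $M$, we minimize over all subspaces $A$ the cost
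\[
J_M(A)=(3-\beta)\,\ex(A,M)+\beta\,\ex(M,A)+\theta\,b(A).
\]
The cost takes finitely many values, so minimizers exist.

\paragraph{The fiber} Let $\tau$ be an indeterminate. The \emph{fiber} $K(A)$ is the quotient of $\C(\tau)\otimes A$ by the $\C(\tau)$-span of the elements $\tau\otimes a-1\otimes ta$ with $a\in A^\flat$. We write $[a]$ for the class of $a\in A$.

\subsection{The structural results}

\begin{Proposition}[Approximate invariance]\label{prop:inv}
Let $V=V_k$, $W=W_k$ and $\delta=1+\dim(V_{k+4}/V)+\dim(W_{k+1}/W)$. For every $\xi\in\cB_3$, the numbers
\[
\ex(\sigma W,W),\quad\ex(eW,V),\quad\ex(V,W),\quad\ex(cV,V),\quad\ex(\xi V,V)
\]
are $O(\delta)$, with an absolute implied constant.
\end{Proposition}

\begin{Proposition}[Regularization]\label{prop:reg}
There is a minimizer $M^*$ of $J_M$ that contains all the others. It has the following properties.

(a) If $T$ is graded and $TM\subseteq M'$, then $TM^*\subseteq M'^*$. Also, $(M^*)^*\subseteq M^*$ and $0^*=0$.

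(b) Given finitely many graded operators $T_i$ and subspaces $M_i,M_i'$, there is $\beta\in[1,2]$ for which
\[
\sum_i\ex(T_iM_i^*,M_i'^*)\le3\sum_i\ex(T_iM_i,M_i').
\]

(c) If $v,tv,\dots,t^\theta v$ lie in $M$, they lie in $M^*$. If they are orthogonal to $M$, they are orthogonal to $M^*$.

(d) If $A'\subseteq M^*$ or $A'\supseteq M^*$, and the dimensions differ by less than $\theta/2$, then $b(A')\ge b(M^*)$.
\end{Proposition}

\begin{Proposition}[Exact operators on the fiber]\label{prop:fib}
Let $A=M^*$.

(a) The classes of any subspace of $A$ of codimension less than $\theta/2$ span $K(A)$.

(b) Let $T$ be graded of degree $p$, with defect less than $\theta/2$ on $A$. There is a unique additive map $\hat T$ on $K(A)$ such that $\hat T(R(\tau)u)=R(\tau+p)\hat Tu$ for $R\in\C(\tau)$, and $\hat T[a]=[Ta]$ whenever $a,Ta\in A$.

(c) Let $T_1,T_2$ be graded, with defects summing to less than $\theta/2$. Then $T_1T_2$ induces $\hat T_1\hat T_2$. If their degrees agree, $T_1+T_2$ induces $\hat T_1+\hat T_2$. A graded operator of rank less than $\theta/2$ induces $0$.
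\end{Proposition}

\section{Conclusions}\label{sec:end}

For the standard graph spectral series, $O(\sqrt n)$ signature levels distinguish all signals that the full signature distinguishes. Two levels do the same for GFT bases.

\paragraph*{Future work} Three questions remain open.
\begin{itemize}
\item The optimal level lies between $\exp(c_0\sqrt{\log n})$ and $C\sqrt n$. Its order is unknown even for binary increments.
\item Our proof uses the fact that all gaps between corners are integers. We do not know whether the same bound holds for every partition.
\item It would be useful to have an algorithm for recovery below level $n-1$, with error bounds compatible with Theorem~\ref{thm:low}(b).
\end{itemize}

\appendices

\section{Proofs of the structural results}\label{app:prop}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:inv}]
Step~1. For $\Phi\in\cB_k$, put
\[
L_\Phi(u)=\sum_ic_i\Phi(i)(u-i)_+ .
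\]
Integrating \eqref{eq:parts} gives $L_\Phi=\int\Phi\,df-\cI\int\Phi'\,df$, so $L_\Phi$ is a functional in $\cF_{k+1}$. Let $\cL$ be the space of these functionals. We claim that $\ex(e\cL,V)=O(\delta)$.

Let $\mathcal Q$ be the span of $L$, $\cI L$ and $\int L\,df$ for $L\in\cL$. We regard its elements as pairs of functions on $\R$, one for $f$ and one for $g$. Each function is continuous and vanishes up to the first corner. It is a polynomial of degree at most two between consecutive corners and after the last one.

Consider the map $Q\mapsto(e\,\cI Q,\,e\,\cI^2Q)$ from $\mathcal Q$ to $V_{k+4}\oplus V_{k+4}$. If $Q$ is in its kernel, then $Q$ is orthogonal to affine functions between any two consecutive corners. There it is a multiple of the second Legendre polynomial, which is nonzero at the endpoints. By continuity and induction, $Q$ vanishes up to the last corner. This leaves at most two dimensions for each series, so
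\[
\dim\mathcal Q\le2\dim V_{k+4}+4 .
\]

Next, map $Q$ to the pair formed by the jumps of $Q'$ and of $Q''$ at the sites. The images of $L_\Phi$ and $\cI L_\Phi$ are $(c\Phi,0)$ and $(0,c\Phi)$. The image of $\int L\,df$ has first component $cL$. So the image of $\mathcal Q$ projects onto $c(V+e\cL)$, and the kernel of this projection contains $0\oplus cV$. Therefore
\[
\dim\mathcal Q\ge\dim(V+e\cL)+\dim V .
\]
The two bounds prove the claim.

Step~2. The defect of $\Sigma$ on $W$ is at most $\delta$. Hence the same holds for $\sigma=1-\Sigma^{-1}$. Since $\sigma\Sigma^2$ has a two-dimensional kernel, it follows that $\ex(W,\sigma\Sigma^2W)=O(\delta)$.

For $\Phi\in\cB_{k-j}$, we have
\[
(\sigma\Sigma^{j+2}c\Phi)(f,m)=\sum_{i\le m}\binom{m-i+j}{j+1}c_i\Phi(i).
\]
The binomial coefficient is a polynomial in $m-i$ of degree $j+1$ without constant term. The right side is thus a fixed combination of $L_\Phi,\cI L_\Phi,\dots,\cI^jL_\Phi$, evaluated at $m$. All but the first lie in $\cB_{k+1}$. So $e\sigma\Sigma^2W\subseteq e\cL+V_{k+1}$, and Step~1 gives $\ex(eW,V)=O(\delta)$.

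Now $cV=e\,cV\subseteq eW$, so $\ex(cV,V)=O(\delta)$. As $\dim cV=\dim V$ and $cV\subseteq W$, we also get $\ex(V,W)\le\ex(V,cV)=O(\delta)$. Finally, $\xi V\subseteq V_{k+3}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:reg}]
Up to a term independent of $A$, the cost equals
\begin{equation}\label{eq:cost}
3\dim(A+M)+\theta\dim(A+tA)-(\theta+\beta)\dim A .
\end{equation}

(a) Let $A$ minimize $J_M$ and $A'$ minimize $J_{M'}$. Put $B=A\cap T^{-1}A'$ and $B'=A'+TA$, where $T^{-1}$ denotes the preimage. For any subspaces $X,X'$, rank--nullity gives
\[
\dim(X\cap T^{-1}X')+\dim(X'+TX)=\dim X+\dim X' .
\]
Apply this to the pairs $(A,A')$, $(A+M,A'+M')$ and $(A+tA,A'+tA')$. Using $TM\subseteq M'$ and $Tt=(t+p)T$, we obtain
\begin{align*}
\dim B+\dim B'&=\dim A+\dim A',\\
\dim(B+M)+\dim(B'+M')&\le\dim(A+M)+\dim(A'+M'),\\
\dim(B+tB)+\dim(B'+tB')&\le\dim(A+tA)+\dim(A'+tA').
\end{align*}
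By \eqref{eq:cost}, $J_M(B)+J_{M'}(B')\le J_M(A)+J_{M'}(A')$. So $B'$ minimizes $J_{M'}$. Taking $T=1$ and $M=M'$ shows that sums of minimizers are minimizers, so $M^*$ exists. The general case gives $TM^*\subseteq M'^*$. For $T=1$, the first and third lines also show that $b(A+A')+b(A\cap A')\le b(A)+b(A')$ for arbitrary subspaces.

Let $A=(M^*)^*$. Then $J_{M^*}(A)\le J_{M^*}(M^*)=\theta b(M^*)$. The triangle inequality gives
\[
J_M(A)\le J_{M^*}(A)+J_M(M^*)-\theta b(M^*)\le J_M(M^*).
\]
Hence $A\subseteq M^*$. Also $0^*=0$, because $J_0(A)>0$ for $A\ne0$.

(b) Let $\phi_M(\beta)$ be the minimum of \eqref{eq:cost}. It is piecewise affine, with derivative $-\dim M^*$ except at finitely many points. For $M\subseteq M'$, we have $0\le\phi_{M'}-\phi_M\le3\dim(M'/M)$. Therefore
\[
\int_1^2(\dim M'^*-\dim M^*)\,d\beta\le3\dim(M'/M).
\]
By (a), the space $(M_i'+T_iM_i)^*$ contains both $T_iM_i^*$ and $M_i'^*$. Apply the integral bound to each inclusion $M_i'\subseteq M_i'+T_iM_i$, sum over $i$, and choose $\beta$ where the sum is at most its mean.

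(c) Let $Z\subseteq M$ be the span of $v,\dots,t^\theta v$, and let $A$ be any minimizer. Then
\[
0\le J_M(A+Z)-J_M(A)\le\theta\big(b(Z)-b(A\cap Z)\big)-\beta\,\ex(Z,A).
\]
We have $b(Z)\le1$. If $b(Z)\le b(A\cap Z)$, the inequality forces $Z\subseteq A$. Otherwise $b(Z)=1$ and $A\cap Z$ is $t$-invariant. In that case $v,\dots,t^{\theta+1}v$ are independent, so $Z$ has no nonzero $t$-invariant subspace. Then $\ex(Z,A)=\theta+1$, which contradicts the inequality. Thus every minimizer contains $Z$.

Since $t$ is symmetric, $(A+tA)^\perp=(A^\perp)^\flat$ and hence $b(A^\perp)=b(A)$. Also $\ex(A^\perp,M^\perp)=\ex(M,A)$. So $(M^*)^\perp$ is a minimizer for $M^\perp$ with parameter $3-\beta\in[1,2]$. The second assertion follows from the first.

(d) Replacing $M^*$ by $A'$ raises the first two terms of $J_M$ by at most $2|\dim A'-\dim M^*|<\theta$ in total. Hence the integer $b$ cannot decrease.
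\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:fib}]
For any subspace $B$, the map $\tau-t$ from $\C(\tau)\otimes B^\flat$ to $\C(\tau)\otimes B$ is injective, as one sees from leading coefficients in $\tau$. Hence $\dim K(B)=b(B)$.

(a) Suppose a nonzero linear form $\ell:K(A)\to\C(\tau)$ vanishes on the classes of such a subspace. Let $A'=\{a\in A:\ell[a]=0\}$, which has codimension less than $\theta/2$. Since $\ell[ta]=\tau\ell[a]$ for $a\in A^\flat$, we have $A'^\flat=A'\cap A^\flat$. Therefore
\[
b(A)-b(A')=\dim_\C\ell[A]-\dim_\C\ell[A^\flat].
\]
This is positive, since otherwise $\ell[A]$ would be a nonzero finite-dimensional subspace of $\C(\tau)$ stable under multiplication by $\tau$. This contradicts Proposition~\ref{prop:reg}(d).

(b) Let $B=A+TA$. We first show that the natural map $K(A)\to K(B)$ is injective. Let $Y$ be its image, and put $A'=\{a\in B:[a]\in Y\}$. Then $A\subseteq A'\subseteq B$ and $A'^\flat=A'\cap B^\flat$.

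Suppose $w=(\tau-t)r$ with $w\in\C[\tau]\otimes A'$ and $r\in\C[\tau]\otimes B^\flat$. The leading coefficient of $r$ is that of $w$, so it lies in $A'^\flat$. Removing it and repeating shows that $r\in\C[\tau]\otimes A'^\flat$. After clearing denominators, this proves that $K(A')\to K(B)$ is injective. Its image is $Y$. By Proposition~\ref{prop:reg}(d), $\dim Y=b(A')\ge b(A)=\dim K(A)$, as required.

The rule $R(\tau)[a]\mapsto R(\tau+p)[Ta]$ respects the defining relations, so it gives a map $K(A)\to K(B)$. By (a), the classes with $Ta\in A$ span $K(A)$. Hence the image lies in $Y\cong K(A)$, which defines $\hat T$. Uniqueness also follows from (a).

(c) Each identity holds on the classes of a subspace of codimension less than $\theta/2$. Apply (a).
\end{IEEEproof}

\section{Proofs of the recovery results}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Adding a constant to a series does not change its signature. Also, $\|\widehat\bx+a\one\|=\|\widehat\bx\|$ exactly when $a=0$ or $a=-\frac2n\one^\top\widehat\bx$. It remains to prove the forward implication.

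Put $\theta=\lceil C_0\sqrt n\,\rceil$ with $C_0\ge1$. Suppose that $f$ and $g$, normalized as in Section~\ref{sec:con}, have the same signature up to level $8\theta$. We show that $f=g$. Call a quantity \emph{small} if it is $O(\sqrt n)$ with an absolute constant that does not depend on $C_0$. Only a fixed number of such constants occur below. We take $C_0$ so large that every small quantity is less than $\theta/3$.

\emph{Step~1: two regularized spaces.} The dimensions of $V_k$ and $W_k$ are nondecreasing and at most $2n$. By averaging, there are levels $k_1\in[2\theta,3\theta)$ and $k_2\in[6\theta,7\theta)$ at which $\delta$ in Proposition~\ref{prop:inv} is $O(1+n/\theta)$, hence small.

Let $\xi$ range over the three functionals $1,\cI f,\cI^2f\in\cB_3$. By Proposition~\ref{prop:reg}(b), we can choose $\beta$ so that all the numbers in Proposition~\ref{prop:inv} stay small, at both levels, when $V,W$ are replaced by $V^*,W^*$. Put $A_i=V_{k_i}^*$. By Proposition~\ref{prop:reg}(a), $A_1\subseteq A_2$, and $(1-e)A_i\subseteq0^*=0$. We have three further facts:
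\begin{align}
&A_1A_1\subseteq A_2,\label{eq:prod}\\
&t^j\xi^me\in A_1\quad(j\le\theta,\ 3m\le\theta),\label{eq:chain}\\
&\langle\varepsilon c,t^ja\rangle=0\quad(j\le\theta,\ a\in A_2).\label{eq:mom}
\end{align}
For \eqref{eq:prod}, any $v\in V_{k_1}$ multiplies $V_{k_1}$ into $V_{k_2}$, so $vA_1\subseteq A_2$. Thus any $a\in A_1$ multiplies $V_{k_1}$ into $A_2$, and so $aA_1\subseteq A_2^*\subseteq A_2$. The other two facts follow from Proposition~\ref{prop:reg}(c), using \eqref{eq:rel} for the last.

\emph{Step~2: the shift between corners.} For a corner $\omega$, let $\omega^-$ be the preceding corner of the same series. The first corner is preceded by the last. Put
\[
(\rho v)(\omega)=v(\omega^-),\qquad h(\omega)=t(\omega)-t(\omega^-).
\]
These operators, their inverses and functions of $h$ act on $e\E$ and are extended by zero. The integer $h$ is positive except at the first corners, of which there are at most two.

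Fix either level, and write $A=A_i$ and $W^*=W_{k_i}^*$. Since $\ex(eW^*,A)$ and $\ex(A,W^*)$ are small, $e$ has small defect on $W^*$. So does $\sigma$. For $z\in\C\setminus\{0\}$, the operator $1-z(1-e)\sigma$ is invertible, and
\[
e\,\sigma\big(1-z(1-e)\sigma\big)^{-1}e
\]
has small defect on $A$, uniformly in $z$. Expanding the geometric series shows that it equals $z^{h-1}\rho$, except at the first corners. Taking $z=1$, we see that $\rho$ and $\rho^{-1}$ have small defect on $A$. Hence so does $z^h$, uniformly in $z$.

The indicator of a level set $\{z^h=a\}$ is the limit of $\epsilon(z^h-a+\epsilon)^{-1}$ as $\epsilon\to0$, so its defect is small too. Let $z$ be a primitive $2^j$-th root of unity. Then the indicators
\[
\pi_{a,j}=1_{\{h\equiv a\bmod2^j\}}
\]
have small defect, uniformly in $a$ and $j$. For $2^j>2n$, the nonzero ones are the indicators $e_p=1_{\{h=p\}}$. Put
\[
\rho_p=e_p\rho,\qquad\rho_p^\dagger=\rho^{-1}e_p,\qquad e_p'=\rho^{-1}e_p\rho .
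\]
These have small defect and are graded, of degrees $-p$, $p$ and $0$.

\emph{Step~3: exact identities.} Put $K_i=K(A_i)$, and apply Proposition~\ref{prop:fib} on each. We have $\pi_{a,j}=\pi_{a,j+1}+\pi_{a+2^j,j+1}$, and each such identity passes to the fiber. The same holds for the conjugates by $\rho$. Induction on $j$ gives
\[
\sum_p\hat e_p=\sum_p\hat e_p'=1 .
\]
Both sums consist of orthogonal idempotents. Their terms with $p\le0$ vanish, since these come from operators of rank at most two.

Define $\hat\rho=\sum_p\hat\rho_p$. By Proposition~\ref{prop:fib}(c), it has inverse $\sum_p\hat\rho_p^\dagger$, and
\begin{equation}\label{eq:twist}
\hat e_p\hat\rho=\hat\rho_p=\hat\rho\,\hat e_p',\qquad\hat\rho\,R(\tau)\,\hat\rho^{-1}=\sum_pR(\tau-p)\,\hat e_p .
\end{equation}

By \eqref{eq:prod}, the rule $[a][a']=[aa']$ defines a symmetric $\C(\tau)$-bilinear product $K_1\times K_1\to K_2$. For $u,v\in K_1$, it satisfies
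\begin{equation}\label{eq:bal}
(\hat Tu)\,v=\hat T(uv)\quad(T=\xi,e_p,e_p'),\qquad(\hat\rho_pu)(\hat\rho_pv)=\hat\rho_p(uv).
\end{equation}
Indeed, these hold for classes of vectors that the operator maps into $A_1$, and such classes span $K_1$. The first identity gives $(\hat\rho_pu)(\hat\rho_{p'}v)=0$ for $p\ne p'$. Hence $(\hat\rho u)(\hat\rho v)=\hat\rho(uv)$.

Let $\iota=[e]\in K_1$. By \eqref{eq:chain}, for each $p$ there is a nonzero polynomial $q$ of small degree with $e_p\,q(t)e\in A_1$. This vector also equals $\rho_p(q(t+p)e)$. So $q(\tau)\hat\rho_p\iota=q(\tau)\hat e_p\iota$. Dividing by $q$ and summing over $p$ gives $\hat\rho\iota=\iota$.

\emph{Step~4: a commutative algebra.} Call a pair $M$ of $\C$-linear maps, one on $K_1$ and one on $K_2$, a \emph{multiplier} if $(Mu)v=M(uv)$ for all $u,v\in K_1$. Multipliers form a ring. It contains $\C(\tau)$ and, by \eqref{eq:bal}, the maps $\hat\xi,\hat e_p,\hat e_p'$. For any two multipliers, symmetry of the product gives
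\[
MM'(uv)=(Mu)(M'v)=M'M(uv).
\]
Multipliers preserve the subspace $K_0=\iota K_1\subseteq K_2$. Their restrictions to $K_0$ therefore form a commutative, finite-dimensional $\C(\tau)$-algebra $\cA$. Since $\hat\rho$ is multiplicative and fixes $\iota$, the map $\varrho(M)=\hat\rho M\hat\rho^{-1}$ is a ring automorphism of $\cA$.

Let $\cA_0$ consist of the elements of $\cA$ annihilated by a squarefree polynomial over $\C(\tau)$. These are simultaneously diagonalizable over the algebraic closure, so they form a subalgebra. It contains $\hat e_p$ and $\hat e_p'$. If $Q(\tau,M)=0$, then \eqref{eq:twist} gives $Q(\tau-p,\varrho M)\hat e_p=0$ and $Q(\tau+p,\varrho^{-1}M)\hat e_p'=0$ for every $p$. Hence $\varrho(\cA_0)=\cA_0$.

We claim that $\hat\xi\in\cA_0$. There are at most $2n$ points $(t(\omega),\xi(\omega))$, so some nonzero polynomial in $(\tau,X)$ of total degree at most $\lceil2\sqrt n\,\rceil$ vanishes on all of them. Multiply it by $X$ and take the squarefree part $P$. Then $P$ has small degree, involves $X$, and is squarefree in $\C(\tau)[X]$ by Gauss's lemma. By \eqref{eq:chain},
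\[
P(\tau,\hat\xi)\,\iota=[P(t,\xi)e]=0 .
\]
Thus $P(\tau,\hat\xi)(\iota v)=0$ for all $v\in K_1$, which proves the claim.

\emph{Step~5: the Stieltjes transform.} For $v\in\E$, put
\[
\Lambda_0(v)=\sum_{\omega\in\Omega}\frac{\varepsilon(\omega)v(\omega)}{\tau-t(\omega)} .
\]
We have $\Lambda_0(tv)=\tau\Lambda_0(v)-\langle\varepsilon,v\rangle$. By \eqref{eq:mom}, the map $[a]\mapsto\Lambda_0(ca)$ is a well-defined $\C(\tau)$-linear form on $K_2$, and $\Lambda_0(ca)=O(\tau^{-\theta-2})$ at infinity for $a\in A_2$.

The operator $c^{-1}$ on $e\E$ has small defect on $A_2$. Composing our form with the map it induces gives a linear form $\Lambda:K_2\to\C(\tau)$ such that
\begin{equation}\label{eq:lam}
\Lambda[a]=\Lambda_0(a)=O(\tau^{-\theta-2})\qquad(a\in A_2\cap cA_2).
\end{equation}
The subspace $A_2\cap cA_2$ has small codimension in $A_2$.

Changing the summation variable from $\omega$ to $\omega^-$ gives $\Lambda_0(\rho_pa)(\tau+p)=\Lambda_0(e_p'a)(\tau)$. The vectors $a\in A_2$ for which $\rho_pa$ and $e_p'a$ lie in $A_2\cap cA_2$ form a subspace of small codimension. By Proposition~\ref{prop:fib}(a), $\Lambda(\hat\rho_pu)(\tau+p)=\Lambda(\hat e_p'u)(\tau)$ for all $u\in K_2$, because both sides are $\C(\tau)$-linear in $u$.

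For $M\in\cA$, put $\lambda(M)=\Lambda(M(\iota\iota))$. Taking $u=M(\iota\iota)$ and summing over $p$, we obtain
\begin{equation}\label{eq:per}
\sum_{p\ge1}\lambda\big(\hat e_p\,\varrho M\big)(\tau+p)=\lambda(M)(\tau).
\end{equation}

\emph{Step~6: periodicity.} Let $\mathbb L$ be the algebraically closed field of Puiseux series in $1/\tau$. The translations $\tau\mapsto\tau+p$ act on it. The $\C(\tau)$-algebra homomorphisms $\chi:\cA_0\to\mathbb L$ form a basis of the space of linear maps $\cA_0\to\mathbb L$. So on $\cA_0$ we can write uniquely
\[
\lambda=\sum_\chi w_\chi\,\chi,\qquad w_\chi\in\mathbb L .
\]

For each $\chi$, there is exactly one $p_\chi\ge1$ with $\chi(\hat e_{p_\chi})=1$. Define $\chi^-(M)=\chi(\varrho M)(\tau+p_\chi)$. By \eqref{eq:twist}, this is again such a homomorphism, and $\chi^-(\hat e'_{p_\chi})=1$. Thus $\chi^-$ determines $p_\chi$ and then $\chi$, so $\chi\mapsto\chi^-$ is a permutation. Comparing coefficients in \eqref{eq:per} gives
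\[
w_{\chi^-}(\tau)=w_\chi(\tau+p_\chi).
\]
Going around a cycle, we find $w_\chi(\tau+r)=w_\chi(\tau)$ for some integer $r\ge1$. If $a\tau^s$ were the leading nonconstant term of $w_\chi$, the difference of the two sides would have leading term $asr\tau^{s-1}\ne0$. Hence every $w_\chi$ is a constant.

Each $\chi(\hat\xi)$ is a root of $P(\tau,\cdot)$. Let $P_0(\tau)$ be the leading coefficient of $P$ in $X$. Then $P_0\chi(\hat\xi)$ is integral over $\C[\tau]$. So the rational function
\[
P_0\,\Lambda[\xi e]=P_0\,\lambda(\hat\xi)=\sum_\chi w_\chi P_0\,\chi(\hat\xi)
\]
is integral over $\C[\tau]$, and is therefore a polynomial.

By \eqref{eq:chain}, there is a nonzero polynomial $q$ of small degree with $q(t)\xi e\in A_2\cap cA_2$. Then \eqref{eq:lam} gives
\[
q\,\Lambda[\xi e]=\Lambda_0(q(t)\xi e)=O(\tau^{-\theta-2}).
\]
Since $\deg P_0\le\theta$, the polynomial $P_0\Lambda[\xi e]$ tends to zero at infinity. Hence $\Lambda_0(q(t)\xi e)=0$. Taking residues, we conclude that $(\xi e)(f,i)=(\xi e)(g,i)$ unless $q(i)=0$.

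\emph{Step~7: conclusion.} Apply Step~6 to $\xi=1,\cI f,\cI^2f$. Outside a small number of exceptional times, $f$ and $g$ have the same corners, and at these corners $\cI f=\cI g$ and $\cI^2f=\cI^2g$.

List the times that are corners of $f$ or of $g$. Between two consecutive ones that are both non-exceptional, $f-g$ is affine and orthogonal to all affine functions, so it vanishes. Hence $c(f,i)=c(g,i)$ at every listed time, except possibly the first, the last, the exceptional ones and their neighbors in the list.

The sequence $c(f,\cdot)-c(g,\cdot)$ therefore has a small number of nonzero entries. By \eqref{eq:rel}, it annihilates all polynomials of degree at most $8\theta$. By the Vandermonde determinant, it is zero. Thus $f=g$, and the theorem holds with $C=8(C_0+1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\bd_1,\dots,\bd_n$ be the standard basis, with indices taken modulo $n$. Define
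\[
\mathbf v_1=\bd_n-\bd_1,\qquad\mathbf v_2=\frac{\one-\frac12\bd_1-\frac12\bd_n}{n-1}-\bd_1,\qquad\mathbf A\bd_i=\bd_{i-1}-\bd_{i+1}.
\]
Integrating the piecewise linear series gives, for $j,k\le n$,
\[
s^{(j)}=\mathbf v_1^\top\widehat{\bx_j},\qquad s^{(j,n+1)}=\mathbf v_2^\top\widehat{\bx_j},\qquad s^{(j,k)}-s^{(k,j)}=\widehat{\bx_j}^\top\mathbf A\,\widehat{\bx_k}.
\]
As the signals span $\R^n$, level two determines $\bU\mathbf v_1$, $\bU\mathbf v_2$ and $\bU\mathbf A\bU^\top$. If $\bU'$ yields the same data, then $\mathbf R=\bU^\top\bU'$ fixes $\mathbf v_1$ and $\mathbf v_2$ and commutes with $\mathbf A$.

Let $\mathcal V$ be the space of vectors in $\one^\perp$ fixed by $\mathbf R$. It contains $\mathbf v_1$ and $\mathbf v_2$. Since $\mathbf A$ is skew-symmetric and $\mathbf A\one=0$, the space $\mathcal V+\R\one$ is $\mathbf A$-invariant. It contains $\bd_n-\bd_1$ and a positive combination of $\bd_1$ and $\bd_n$, hence both vectors. The recursion $\bd_{i+1}=\bd_{i-1}-\mathbf A\bd_i$ shows that it is all of $\R^n$. So $\mathcal V=\one^\perp$, and $\mathbf R$ is $\mathbf I$ or $\bH$.

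Conversely, replacing $\bU$ by $\bU\bH$ adds a constant to each series and preserves the full signature. At level one, any orthogonal $\mathbf R$ fixing $\mathbf v_1$ preserves the data. There are infinitely many of these for $n\ge3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
(a) To a binary word $w$, associate the spectrum with $\widehat\bx(1)=0$ and increments $w_i$. Distinct words give spectra whose difference is not constant. A segment with increment $a\in\{0,1\}$ has signature $1+Z_a$, where $Z_a$ has no term of level zero. By Chen's identity, the whole signature is
\[
\prod_i(1+Z_{w_i})=\sum_{u}\binom wuZ_{u_1}\cdots Z_{u_{|u|}},
\]
where $\binom wu$ counts the occurrences of the word $u$ as a subsequence of $w$. Only words with $|u|\le\eta$ contribute up to level $\eta$. This proves the first assertion. The second follows from the theorem of \cite{DS}: for some $c_0>0$ and every large $n$, there are distinct binary words of length $n-1$ with equal $\eta$-decks for $\eta=\lfloor\exp(c_0\sqrt{\log n})\rfloor$.

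(b) The coordinates of length at most $\eta$ with exactly one index $1$ are combinations of the $\eta$ linear forms $\int_0^1u^j\,df$, $0\le j<\eta$. If $\eta<n-1$, these all vanish on some nonconstant spectrum $\widehat\bx$. Coordinates with no index $1$ do not depend on the signal, and the remaining ones are homogeneous of degree at least two. Hence $\|\bs_{\epsilon\bx,\eta}-\bs_{\mathbf0,\eta}\|=O(\epsilon^2)$, while the distance from $\epsilon\widehat\bx$ to $\R\one$ is proportional to $|\epsilon|$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Shu} D.~Shuman, S.~Narang, P.~Frossard, A.~Ortega, and P.~Vandergheynst, ``The emerging field of signal processing on graphs,'' \emph{IEEE Signal Process. Mag.}, vol.~30, no.~3, pp.~83--98, 2013.
\bibitem{Ji} F.~Ji, J.~Dai, A.~Evangelidis, X.~Jian, M.~Rauscher, and A.~Schell, ``Graph spectral series and its signatures,'' arXiv:2610.33348, 2026.
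\bibitem{LLN} D.~Levin, T.~Lyons, and H.~Ni, ``Learning from the past, predicting the statistics for the future, learning an evolving system,'' arXiv:1309.0260.
\bibitem{BHS} B.~Barancikova, Z.~Huang, and C.~Salvi, ``SigDiffusions: Score-based diffusion models for time series via log-signature embeddings,'' arXiv:2406.10354.
\bibitem{LX} T.~Lyons and W.~Xu, ``Hyperbolic development and inversion of signature,'' arXiv:1507.00286.
\bibitem{AFS} C.~Am\'endola, P.~Friz, and B.~Sturmfels, ``Varieties of signature tensors,'' arXiv:1804.08325.
\bibitem{PSS} M.~Pfeffer, A.~Seigal, and B.~Sturmfels, ``Learning paths from signature tensors,'' arXiv:1809.01588.
\bibitem{LP} F.~Lotter and R.~Prei\ss, ``Piecewise symmetric tensors,'' arXiv:2607.04712, 2026.
\bibitem{KR} I.~Krasikov and Y.~Roditty, ``On a reconstruction problem for sequences,'' \emph{J. Combin. Theory Ser. A}, vol.~77, pp.~344--348, 1997.
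\bibitem{FK} W.~Foster and I.~Krasikov, ``An improvement of a Borwein--Erd\'elyi--K\'os result,'' \emph{Methods Appl. Anal.}, vol.~7, pp.~605--614, 2000.
\bibitem{DS} M.~Dud\'ik and L.~Schulman, ``Reconstruction from subsequences,'' \emph{J. Combin. Theory Ser. A}, vol.~103, pp.~337--348, 2003.
\bibitem{Ang} K.~Angal, R.~Ascoli, S.~X.~He, X.~He, L.~Post, A.~O.~Soe, and O.~Zhukova, ``Deck reconstruction for restricted word classes,'' arXiv:2610.41110, 2026.
\bibitem{CK} I.~Chevyrev and A.~Kormilitzin, ``A primer on the signature method in machine learning,'' arXiv:1603.03788.
\bibitem{DLPR} J.~Diehl, T.~Lyons, R.~Prei\ss, and J.~Reizenstein, ``Areas of areas generate the shuffle algebra,'' arXiv:2002.02338.
\bibitem{CE} T.~Chan and S.~Esedo\=glu, ``Aspects of total variation regularized $L^1$ function approximation,'' \emph{SIAM J. Appl. Math.}, vol.~65, pp.~1817--1837, 2005.
\bibitem{BSZ} C.~Bachoc, O.~Serra, and G.~Z\'emor, ``Revisiting Kneser's theorem for field extensions,'' \emph{Combinatorica}, vol.~38, pp.~759--777, 2018.
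\bibitem{EH} B.~Eckmann and P.~Hilton, ``Group-like structures in general categories I,'' \emph{Math. Ann.}, vol.~145, pp.~227--255, 1962.
\end{thebibliography}

\end{document}
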